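# Quadratic Convergence of Polynomial Chaos Differential Dynamic Programming: When It Is Uniform in the Chaos Order and the Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential Dynamic Programming applied to a generalized Polynomial Chaos model (gPC-DDP) is known to converge locally at a quadratic rate for each fixed discretization. We study when the rate constant and the region of convergence are independent of the chaos order and the time step. We consider a fixed horizon, Euler steps, exact Galerkin projection, and a solution of the stochastic problem that satisfies the second-order sufficient conditions. For uniform or Beta parameters and sufficiently smooth data, the unmodified algorithm has this property, and its iterates approach the true solution up to the discretization error.

For a class of data that are only measurable in the parameters and obey fourth-moment growth bounds, we give an exact criterion. A variant that uses the costate in its Hessian terms converges uniformly on the whole class if and only if the chaos projections are uniformly bounded in $L^4$. The unmodified algorithm never does so, unless the parameter law has finite support. For Hermite and Laguerre chaos, the rate constant of both versions can grow exponentially with the order, even for bounded analytic coefficients.

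## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi$ | Random parameters |
| $x,\ u,\ \lambda$ | State, control, costate |
| $S_r,\ P_r$ | Chaos space of level $r$ and its orthogonal projection |
| $T,\ N,\ h$ | Horizon, number of steps, step $T/N$ |
| $X_k,\ U$ | Chaos state at $t_k=kh$, control sequence |
| $H,\ J,\ g$ | Hamiltonian, discrete cost, its normalized gradient |
| $v_k,\ W_k$ | Gradient and Hessian of the value model |
| $\ell_k,\ \Sigma_k$ | Feedforward term and feedback gain |

## I. Introduction

A trajectory planned for a robot has to tolerate errors in masses, gains and initial conditions. When their statistics are known, generalized Polynomial Chaos (gPC) [3] replaces the random dynamics by deterministic equations for finitely many expansion coefficients. Boutselis, Pan, De La Torre and Theodorou [1] combined this representation with Differential Dynamic Programming (DDP) [2], and a receding horizon version followed in [4]. The main theorem of [1] states that the control iterates eventually satisfy

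$$|U^{(l+1)}-U^*|\le c\,|U^{(l)}-U^*|^2. \tag{1}$$

It assumes that the iterates stay in a compact set and that all matrices $Q_{uu}$ remain positive definite. The constant $c$ belongs to one chaos order and one time step. The theorem thus leaves open whether fast convergence survives the refinement needed to solve the stochastic problem accurately.

The convergence theory of DDP goes back to [5], [6], and its relation to Newton's method is studied in [7], [8]. More recently, Baumgärtner, Messerer and Diehl [9] compared its local rate with those of shooting methods. Xu, Gould and Shames [10] proved quadratic convergence for vector problems with constraints, and Xu and Shames [11] added global convergence. These results concern a fixed finite-dimensional problem. Roulet et al. [12] obtain explicit complexity bounds when the linearized dynamics are surjective in the control. This cannot hold once the chaos coefficients outnumber the controls.

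For Newton's method, independence of the discretization is a classical subject [13], [14]. That theory needs a Lipschitz derivative in a norm for which the discretization is stable. Galerkin projection is stable in mean square, but nonlinear dynamics have no Lipschitz derivative in that norm. Moreover, higher moments of Hermite expansions can diverge [17]. The analyses of sample average approximations in [15], [16] address the statistical error of the solutions. We know of no earlier bound on the convergence of DDP that is uniform in the chaos order.

The contribution of this work is to prove such bounds and to identify their limits. The results are local, for a fixed horizon, and items 2–4 concern the Euler–Galerkin scheme.

1. Theorem IV.1 is a Kantorovich-type theorem for DDP. Its constants depend only on the horizon, a coercivity constant and derivative bounds in two norms. Boundedness of the iterates, positivity of $Q_{uu}$ and acceptance of the full step are conclusions.
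2. For sufficiently smooth problems with uniform or Beta parameters, the algorithm of [1] satisfies (1) with one constant, on one neighborhood of a regular solution, for all fine discretizations (Theorem IV.2).
3. For the rough data of Section III-B, a variant of the algorithm has this property exactly when the chaos projections are uniformly bounded in $L^4$. The variant cannot be replaced by the original algorithm (Theorem IV.3).
4. For Hermite and Laguerre chaos, $c$ can grow exponentially with the order, even for analytic data (Theorem IV.4).

Several ingredients are borrowed. Using the costate in the Hessian terms is the device of [7], [8], and [10] combines it with the DDP forward pass. Lemma A.3 is a quantitative form of the comparison between the costate and the value model in [10, Prop. 1]. Working with two norms is standard in second-order optimal control [18].

Section II states the problem, and Section III derives bounds for its chaos representation. Section IV presents the algorithm and the theorems. Section V gives examples, which prove the negative statements. Sections VI and VII discuss limitations and conclude. The appendices contain the convergence proofs.

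## II. Problem formulation and preliminaries

### A. Problem statement

Let $\xi\in\mathbb R^d$ be random. For functions of $\xi$, put $\langle y,y'\rangle=\mathbb E[y^\top y']$ and $\|y\|_0=\langle y,y\rangle^{1/2}$. We seek a deterministic control $u(t)\in\mathbb R^m$ for

$$\min_u\int_0^T L(x,u)\,dt+F(x(T)),\qquad \dot x=f(x,u,\xi),\quad x(0)=x^0(\xi)\in\mathbb R^n, \tag{2}$$

where

$$L(x,u)=\mathcal L(\mathbb E\,\psi(x,\xi),u),\qquad F(x)=\mathcal F(\mathbb E\,\psi(x,\xi)).$$

The functions $\mathcal L,\mathcal F$ are $C^3$ and $\psi$ is vector valued. Monomials $\psi$ give the moment costs of [1].

Write $z=(x,u)$ and $H(z,\mu)=L(z)+\langle\mu,f(z)\rangle$. Derivatives of $f$ and $\psi$ in $z$ are taken for each $\xi$. Gradients and transposes refer to $\langle\cdot,\cdot\rangle$. Any norm on states extends to pairs $\zeta=(y,w)$ by $\|\zeta\|^2=\|y\|^2+|w|^2$.

**Definition II.1.** A continuous control $u^\circ$, with trajectory $z^\circ=(x^\circ,u^\circ)$ on $[0,T]$, is a *regular solution* if two conditions hold. First, $H_u(z^\circ,\lambda^\circ)=0$ for all $t$, where

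$$-\dot\lambda^\circ=H_x(z^\circ,\lambda^\circ),\qquad \lambda^\circ(T)=\nabla F(x^\circ(T)).$$

Second, for some $\kappa>0$ and all $w\in L^2(0,T)$,

$$\int_0^T\langle\nabla^2H(z^\circ,\lambda^\circ)\zeta,\zeta\rangle\,dt+\langle\nabla^2F(x^\circ(T))y(T),y(T)\rangle\ge2\kappa\int_0^T|w|^2dt, \tag{3}$$

where $\zeta=(y,w)$, $\dot y=f'(z^\circ)\zeta$ and $y(0)=0$.

These are the usual second-order sufficient conditions. They involve no discretization.

### B. Polynomial Chaos discretization

A *chaos family* is an increasing sequence of finite-dimensional spaces $S_r\subset L^4$ whose union is dense in $L^2$. The orthogonal projection $P_r$ acts on each component of a vector. With $\mathbf f=P_rf$ and $X_0=P_rx^0$, the Euler–Galerkin problem is to minimize

$$J(U)=h\sum_{k<N}L(z_k)+F(X_N),\qquad X_{k+1}=X_k+h\,\mathbf f(z_k),\quad z_k=(X_k,u_k). \tag{4}$$

In discrete formulas, $H$ and $F$ are restricted to the state space $S=S_r^n$, so their state gradients include the projection. For sequences, put $|U|_\infty=\max_k|u_k|$ and $|U|_p=(h\sum_k|u_k|^p)^{1/p}$. Define

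$$\lambda_N=\nabla F(X_N),\qquad \lambda_k=\lambda_{k+1}+hH_X(z_k,\lambda_{k+1}),\qquad g_k=H_u(z_k,\lambda_{k+1}). \tag{5}$$

The chain rule gives $\partial J/\partial u_k=hg_k$ and

$$J''(U)[w,w]=h\sum_{k<N}\langle\nabla^2H(z_k,\lambda_{k+1})\zeta_k,\zeta_k\rangle+\langle\nabla^2F(X_N)y_N,y_N\rangle, \tag{6}$$

where $\zeta_k=(y_k,w_k)$, $y_{k+1}=y_k+h\mathbf f'(z_k)\zeta_k$ and $y_0=0$.

## III. Bounds for Polynomial Chaos representations

We use a second norm $\|\cdot\|\ge\|\cdot\|_0$ and the following bounds, for $z,z'$ in a given convex set and all $\mu,\zeta,\zeta'$:

$$\|f'(z)\zeta\|\le M\|\zeta\|,\quad \|f'(z)\zeta\|_0\le M\|\zeta\|_0,\quad \|f'(z)^\top\mu\|\le M\|\mu\|,\quad \|\nabla L(z)\|\le M, \tag{7a}$$

$$\|f''(z)[\zeta,\zeta']\|_0\le M\|\zeta\|\|\zeta'\|,\qquad \|\nabla^2H(z,\mu)\zeta\|_\diamond\le M(1+\|\mu\|)\|\zeta\|, \tag{7b}$$

$$|\langle(\nabla^2H(z,\mu)-\nabla^2H(z',\mu))\zeta,\zeta'\rangle|\le M(1+\|\mu\|)\|z-z'\|\|\zeta\|\|\zeta'\|. \tag{7c}$$

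The terminal cost $F$ must obey the same bounds as $L=H(\cdot,0)$. The *strong form* of (7) has $\|\cdot\|_\diamond=\|\cdot\|$. The *weak form*, which it implies, has $\|\cdot\|_\diamond=\|\cdot\|_0$.

### A. Smooth problems

A problem is *smooth* if:

- The components of $\xi\in[-1,1]^d$ are independent, with densities proportional to $(1-\xi_i)^{\alpha_i}(1+\xi_i)^{\beta_i}$, where $\alpha_i,\beta_i>-1$.
- Each $S_r$ is spanned by a finite set of orthonormal product Jacobi polynomials $\phi_j$. The shape of the index set is arbitrary.
- $f,\psi\in C^{s+3}$ and $x^0\in C^s$ for an integer $s>2d(1+\nu)$, where $\nu=\max_i\{-\tfrac12,\alpha_i,\beta_i\}$.

For uniform parameters, $s=2d+1$ suffices. No growth condition is imposed. The trajectory of a regular solution is required to exist for every $\xi$ in the cube.

Let $D^a=\prod_i(1-\xi_i^2)^{a_i/2}\,\partial^a$. On $C^s$ functions we use the weighted Sobolev norm $\|y\|^2=\sum_{|a|\le s}\|D^ay\|_0^2$ from the theory of spectral methods [19].

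**Lemma III.1.** *For a smooth problem, $\|P_ry\|\le\|y\|$ and $\|P_ry-y\|\to0$. On each bounded set, the strong form of (7) holds for $f$ and for $\mathbf f$, with $M$ independent of $r$.*

*Proof.* Derivatives of Jacobi polynomials are Jacobi polynomials with shifted parameters. Hence, for fixed $a$, the functions $D^a\phi_j$ are orthogonal, with squared norms $\prod_i\prod_{0\le l<a_i}(j_i-l)(j_i+\alpha_i+\beta_i+1+l)$. For $y=\sum y_j\phi_j$ this gives

$$\|y\|^2=\sum_j\varpi_j|y_j|^2,\qquad \varpi_j\asymp(1+|j|)^{2s}, \tag{8}$$

first for polynomials and then, by density, on $C^s$. The claims about $P_r$ follow.

We have $\sup|\phi_j|\le C(1+|j|)^{d(\nu+1/2)}$ [20, Thm. 7.32.1]. Bernstein's inequality states that $\sup|D^ap|\le C_aj^a\sup|p|$ for a univariate polynomial $p$ of degree $j$ [21, Ch. 8]. Apply it in each variable, and use (8) and the Cauchy–Schwarz inequality. Since $s>2d(1+\nu)$, we get

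$$\sup|D^ay|\le C\|y\|\qquad(|a|\le s/2).$$

Each term of the Leibniz or Faà di Bruno formula for $\partial^a$ contains derivatives of the inner functions whose multi-indices sum to at most $a$. The weight in $D^a$ is therefore at most the product of their weights. At most one of them has order above $s/2$. We bound that one in $L^2$ and the others uniformly. Thus $\|yy'\|\le C\|y\|\|y'\|$, and $\|\Gamma(y(\cdot),u,\cdot)\|$ is bounded on bounded sets for every $\Gamma\in C^s$.

It follows that all derivatives of $f$ and $\psi$ in $z$ of order at most three are bounded multipliers for both norms. The expressions in (7a) and (7b) are built from these multipliers, expectations and bounded derivatives of $\mathcal L,\mathcal F$. For (7c), integrate the third derivative along a segment. Passing to $\mathbf f$ only inserts the contraction $P_r$. ∎

### B. Problems with rough data

An *$L^4$ problem* may have any parameter law. The functions $f,\psi$ are measurable in $\xi$ and $C^3$ in $(x,u)$, and $x^0\in L^4$. For some $\chi(\xi)\ge1$ in $L^4$, they satisfy

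$$\begin{aligned}&|f(0,u,\xi)|\le C\chi,\qquad |\partial_x^a\partial_u^bf|\le C\chi^{|b|}\quad(1\le|a|+|b|\le3),\\ &|\psi(0,\xi)|\le C\chi^2,\qquad|\psi_x(0,\xi)|\le C\chi,\qquad|\partial_x^a\psi|\le C\quad(2\le|a|\le3),\end{aligned} \tag{9}$$

for all $x,\xi$ and for $u$ in bounded sets. This allows discontinuous dependence on $\xi$, Gaussian initial states and gains, and costs depending on means and covariances. Here $\|\cdot\|$ is the $L^4$ norm. Put

$$\Lambda=\sup_r\|P_r\|_{L^4\to L^4}.$$

**Lemma III.2.** *Let $\Lambda<\infty$. Then $P_ry\to y$ in $L^4$ for every $y\in L^4$. For an $L^4$ problem, the weak form of (7) holds on each bounded set, for $f$ and for $\mathbf f$, with $M$ independent of $r$.*

*Proof.* The sequence $P_ry$ is bounded in $L^4$ and tends to $y$ in $L^2$, so it tends to $y$ weakly in $L^4$. By Mazur's theorem, $\bigcup S_r$ is dense in $L^4$. The uniform bound then gives norm convergence.

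For $\zeta=(y,w)$, put $\tilde\zeta=|y|+\chi|w|$. Then $\|\tilde\zeta\|\le C\|\zeta\|$ and $\|\tilde\zeta\|_0\le C\|\zeta\|_0$. By (9),

$$|f^{(j)}(z)[\zeta_1,\dots,\zeta_j]|\le C\tilde\zeta_1\cdots\tilde\zeta_j\quad(1\le j\le3),\qquad |\psi_x|\le C(\chi+|x|),\qquad|\psi|\le C(\chi+|x|)^2.$$

These bounds give (7a). Hölder's inequality gives (7b) with exponents $(4,4,2)$ and (7c) with exponents $(4,4,4,4)$. They also justify differentiation under the expectation. Inserting $P_r$ multiplies $M$ by at most a fixed multiple of $\Lambda$. ∎

## IV. Optimal control of the Polynomial Chaos system

### A. The gPC-DDP iteration

Let $\bar U$ have trajectory $\bar z_k$, costates $\bar\lambda_k$ and gradient $\bar g$. Put

$$A_k=I+h\mathbf f_X(\bar z_k),\qquad B_k=\mathbf f_u(\bar z_k),\qquad G^k=\nabla^2H(\bar z_k,\mu_{k+1}).$$

Starting from $v_N=\nabla F(\bar X_N)$ and $W_N=\nabla^2F(\bar X_N)$, the backward pass computes

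$$\begin{aligned}R_k&=G^k_{uu}+hB_k^\top W_{k+1}B_k,& Z_k&=G^k_{uX}+B_k^\top W_{k+1}A_k,\\ \ell_k&=-R_k^{-1}H_u(\bar z_k,v_{k+1}),& \Sigma_k&=-R_k^{-1}Z_k,\\ v_k&=hL_X(\bar z_k)+A_k^\top v_{k+1}+hZ_k^\top\ell_k,& W_k&=hG^k_{XX}+A_k^\top W_{k+1}A_k+hZ_k^\top\Sigma_k.\end{aligned} \tag{10}$$

The forward pass propagates (4) with

$$u_k^+=\bar u_k+\ell_k+\Sigma_k(X_k^+-\bar X_k). \tag{11}$$

The line search of [1] accepts this full step whenever it lowers the cost. We consider two choices of multiplier.

- The **original version** takes $\mu_k=v_k$. This is the algorithm of [1], with $Q_{uu}^k=hR_k$ and $Q^k_{u\mathbf x}=hZ_k$. Normalizing the basis does not change its control iterates.
- The **costate version** takes $\mu_k=\bar\lambda_k$, as in [7], [8], [10]. It requires the additional vector recursion (5).

### B. Convergence analysis of gPC-DDP

The first theorem applies to any problem of the form (4).

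**Assumption IV.1.** The state space is a finite-dimensional inner product space with a second norm $\|\cdot\|\ge\|\cdot\|_0$, and $\mathbf f,L,F$ are $C^2$. A reference control $\hat U$, with trajectory $\hat z_k$, satisfies:

(i) The bounds (7) hold for $\mathbf f,L$ on each ball $\|z-\hat z_k\|\le1$, and for $F$ on $\|X-\hat X_N\|\le1$. The strong form is required for the original version and the weak form for the costate version.

(ii) $J''(\hat U)[w,w]\ge\kappa|w|_2^2$ for all $w$.

**Theorem IV.1.** *There are $\delta,\varepsilon_0>0$ and $c\ge1$, depending only on $M,\kappa,T$, with the following property. Suppose Assumption IV.1 holds and $|g(\hat U)|_\infty\le\varepsilon_0$. Then $J$ has exactly one stationary point $U^*$ in the ball $|U-\hat U|_\infty\le\delta$, and $|U^*-\hat U|_\infty\le c|g(\hat U)|_\infty$.*

*From every $U^{(0)}$ in this ball, all backward passes have $R_k\succeq\frac\kappa2I$, each full step from an iterate other than $U^*$ lowers the cost, and*

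$$|U^{(l+1)}-U^*|_\infty\le c\,|U^{(l)}-U^*|_\infty^2,\qquad |U^{(l)}-U^*|_\infty\le2^{-2^l}\qquad(l\ge0). \tag{12}$$

*Proof.* See Appendix A. ∎

**Remark IV.1.** Fix a discretization with $C^3$ data and a stationary point at which all $Q_{uu}^k$ are positive definite. Take this point as $\hat U$ and let $\|\cdot\|=\|\cdot\|_0$. Theorem IV.1 then recovers (1).

We say that a version *converges uniformly at* $u^\circ$ if there are $r_0,h_0,\delta,c$ such that the following holds for all $r\ge r_0$ and $h\le h_0$. Problem (4) has a stationary point $U^*$ such that, from every start with $\max_k|u_k^{(0)}-u^\circ(t_k)|\le\delta$, all $R_k$ are positive definite, all full steps from iterates other than $U^*$ lower the cost, and (12) holds. No relation between $r$ and $h$ is imposed.

The discretization errors are measured by

$$\omega_h=h+\max_{|t-t'|\le h}|u^\circ(t)-u^\circ(t')|,\qquad \eta_r=\max_t\big(\|(I-P_r)x^\circ(t)\|+\|(I-P_r)\lambda^\circ(t)\|_0\big).$$

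**Theorem IV.2.** *Both versions converge uniformly at every regular solution of a smooth problem. Moreover, $\eta_r\to0$ and*

$$\max_k|u_k^{(l)}-u^\circ(t_k)|\le2^{-2^l}+C(\omega_h+\eta_r), \tag{13}$$

*with $C$ independent of $l,r,h$. If $f,\psi,x^0$ have $s'$ further continuous derivatives and $S_r$ contains all polynomials of total degree at most $r$, then $\eta_r=O(r^{-s'})$.*

*Proof.* See Appendix B. ∎

**Theorem IV.3.** *Fix a parameter law and a chaos family.*

*(a) The costate version converges uniformly at every regular solution of every $L^4$ problem if and only if $\Lambda<\infty$. In that case $\eta_r\to0$ and (13) holds.*

*(b) If the law does not have finite support, the original version fails to converge uniformly at a regular solution of some $L^4$ problem.*

*Proof.* Sufficiency in (a) is proved in Appendix B. If $\Lambda=\infty$, the Banach–Steinhaus theorem gives $b\in L^4$ with $\sup_r\mathbb E(P_rb)^4=\infty$. Proposition V.1 then excludes uniform convergence for both versions. It remains to prove (b) when $\Lambda<\infty$. A law without finite support admits $b\in L^4\setminus L^6$, and Proposition V.2 applies. ∎

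**Theorem IV.4.** *Let $\xi$ be a standard Gaussian or Gamma variable, and let $S_r$ be the polynomials of degree at most $r$. There is an $L^4$ problem with quadratic cost, analytic dynamics, bounded analytic random coefficients and regular solution $u^\circ=0$, with the following property. For both versions and all $N\ge2$, any constant $c$ such that $|U^+|_\infty\le c|\bar U|_\infty^2$ near the discrete solution $U^*=0$ satisfies*

$$c\ge c_0(7/4)^r,$$

*where $c_0>0$ is independent of $r$ and $N$.*

*Proof.* See Section V-B. ∎

### C. Practical consequences

Under Theorem IV.2 or IV.3(a), $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations solve every fine discretization to a small accuracy $\varepsilon$, from a fixed neighborhood. By (13), a solution computed at one sufficiently fine level is a valid start at all finer levels.

Classical results decide the criterion $\Lambda<\infty$ for common bases.

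- Piecewise constant functions on refining finite partitions that generate the $\sigma$-field have $\Lambda=1$, since $P_r$ is a conditional expectation. Every law therefore admits a suitable family.
- Suppose the $\xi_i$ are independent, with continuous distribution functions $\Phi_i$. The products $\prod_i\cos(\pi j_i\Phi_i(\xi_i))$ with $j_i\le r$ give $\Lambda<\infty$. Indeed, Fourier partial sums are uniformly bounded in $L^p$ for $1<p<\infty$, by the theorem of M. Riesz [22]. This covers Gaussian parameters.
- For $d=1$, Jacobi partial sums are uniformly bounded in $L^p$ exactly when $\frac{4(\nu+1)}{2\nu+3}<p<\frac{4(\nu+1)}{2\nu+1}$ [23]–[25]. Thus $\Lambda<\infty$ exactly when $\alpha_1,\beta_1<0$. Legendre chaos lies on the excluded boundary, so the regularity assumption of Theorem IV.2 cannot be replaced by (9).

## V. Examples

### A. Mechanical systems

The Duffing oscillator with uniform or Beta stiffness and initial position is a smooth problem for any $C^3$ function of finitely many moments. The quadrotor of [1] has uniform parameters. Theorem IV.2 applies at any of its regular solutions that avoids the Euler-angle singularity: cut off $f$ away from the solution, and note that $\|\cdot\|$ controls the supremum norm. A pendulum with Gaussian initial angle, Gaussian actuator gain and quadratic cost is an $L^4$ problem.

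### B. Growth of the rate constant

For $b\in L^4$ and $T=1$, consider

$$\dot x_1=b(\xi)u,\quad\dot x_2=x_1-\sin x_1,\quad x(0)=(0,b(\xi)),\qquad\min\ \tfrac12\int_0^1u^2dt+\tfrac12\mathbb E\,x_2(1)^2. \tag{14}$$

This is an $L^4$ problem with $\chi=1+|b|$. At $u^\circ=0$ we have $x^\circ=\lambda^\circ=(0,b)$ and $H_u=0$, and the left side of (3) is $\int w^2$. The solution is therefore regular. Write $b_r=P_rb$.

**Proposition V.1.** *Fix $r$ and $N\ge2$. For both versions, $U=0$ is a fixed point. One step from $\bar U=(\varepsilon,\dots,\varepsilon)$ gives*

$$u_0^+=\frac{(N-1)(2N-1)}{12N^2}\,\mathbb E[b_r^4]\,\varepsilon^2+o(\varepsilon^2)\qquad(\varepsilon\to0). \tag{15}$$

*Hence every rate constant valid near $0$ is at least $\mathbb E[b_r^4]/16$.*

*Proof.* With $I_k=h\sum_{j<k}u_j$, the first state component is $I_kb_r$. The final second component is $b_r+h\sum_{k<N}P_r(I_kb_r-\sin(I_kb_r))$. By dominated convergence $J$ is $C^3$, and

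$$J(U)=J(0)+\tfrac12|U|_2^2+\tfrac h6\,\mathbb E[b_r^4]\sum_{k<N}I_k^3+o(|U|_2^3).$$

In particular $U=0$ is stationary, and (10) gives $\ell_k=0$ there. Up to $o(\varepsilon^2)$, a Newton step from $\bar U$ ends at the gradient of the cubic term for the inner product of $|\cdot|_2$. Its first entry is $\frac12\mathbb E[b_r^4]\varepsilon^2h\sum_{k<N}t_k^2$, which is the main term of (15).

Now $u_0^+=\bar u_0+\ell_0$. The recursion (10) solves Newton's quadratic model with $\mu_{k+1}$ in place of $\bar\lambda_{k+1}$ in (6), and $\ell_0$ is the first entry of its minimizer. Lemma A.2, applied at the fixed discretization, gives $\mu_k-\bar\lambda_k=O(\varepsilon)$. Also $\mathbf f''(\bar z_k)=O(\varepsilon)$. The two model Hessians thus differ by $O(\varepsilon^2)$, and their minimizers by $O(\varepsilon^3)$. This proves (15). Its fraction is at least $1/16$ for $N\ge2$. ∎

*Proof of Theorem IV.4.* We bound $\mathbb E[b_r^4]=\|b_r^2\|_0^2$ from below by the top-degree orthogonal component of $b_r^2$.

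In the Gaussian case take $b=e^{-\xi^2}$. The identity $\mathbb E[b\,e^{t\xi-t^2/2}]=3^{-1/2}e^{-t^2/3}$ gives

$$b=3^{-1/2}\sum_j\frac{(-1/3)^j}{j!}He_{2j},$$

where $He_i$ is monic and $\|He_i\|_0^2=i!$. With $j=\lfloor r/2\rfloor$,

$$\mathbb E[b_r^4]\ge3^{-2-4j}\,(4j)!/(j!)^4.$$

By Stirling's formula, this is $(16/9)^r$ up to a polynomial factor.

For the density proportional to $\xi^\alpha e^{-\xi}$, take

$$b=e^{-2\xi}=3^{-\alpha-1}\sum_j(2/3)^jL_j^{(\alpha)}.$$

The Laguerre polynomial $L_j^{(\alpha)}$ has leading coefficient $(-1)^j/j!$ and squared norm $\binom{j+\alpha}j$. Hence

$$\mathbb E[b_r^4]\ge3^{-4\alpha-4}(2/3)^{4r}\binom{2r}r^2\binom{2r+\alpha}{2r},$$

which is $(256/81)^r$ up to a polynomial factor. Both bases exceed $7/4$, and Proposition V.1 finishes the proof. ∎

### C. Breakdown of the original backward pass

Take $T=1$, six states starting at zero, three controls, and

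$$\dot x_1=bu_1,\qquad\dot x_j=\sin x_1\sin x_{j+1}\ \ (j=2,3,4),\qquad\dot x_5=\cos x_6-1,\qquad\dot x_6=bu_3. \tag{16}$$

The running cost is $\frac12|u|^2+u_1u_2^2$ and the terminal cost is $\mathbb E[bx_2]$. For $b\in L^4$ this is an $L^4$ problem. At $u^\circ=0$, the state vanishes and the only nonzero costate component is $\lambda_2^\circ=b$. Again $H_u=0$ and the left side of (3) is $\int|w|^2$, so the solution is regular.

**Proposition V.2.** *Let $\Lambda<\infty$, $b\in L^4\setminus L^6$, $N\ge8$ and $0<\varepsilon<\frac12$. For all large $r$, the original backward pass at the constant control $(0,\varepsilon,0)$ meets a matrix $R_k$ that is not positive definite.*

*Proof.* Suppose all $R_k$ are positive definite. In this proof, superscripts on $v,W$ denote time and subscripts denote components. The nominal state is zero, $A_k=I$, and $B_kw=(b_rw_1,0,0,0,0,b_rw_3)$. Up to symmetry, the only nonzero blocks of $G^k_{XX}$ are

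$$G^k_{1j}y=P_r(v^{k+1}_{j-1}y)\quad(j=3,4,5),\qquad G^k_{66}y=-P_r(v_5^{k+1}y).$$

Backward induction in (10) gives $v_1^k=v_6^k=0$ and $v_2^k=b_r$. It also gives $W^k_{11}=W^k_{12}=0$ and $W^k_{6j}=0$ for $j\ne6$. Indeed, these relations at time $k+1$ imply

$$R_k=\begin{pmatrix}1&2\varepsilon&0\\2\varepsilon&1&0\\0&0&1+h\langle b_r,W_{66}^{k+1}b_r\rangle\end{pmatrix},\qquad H_u(\bar z_k,v^{k+1})=(\varepsilon^2,\varepsilon,0).$$

So $\ell_k$ has first entry $\theta=\varepsilon^2/(1-4\varepsilon^2)$ and third entry zero. The term $Z_k^\top\Sigma_k$ affects only the block $(6,6)$, where it is negative semidefinite, and the blocks $(i,j)$ with $i,j\in\{3,4,5\}$.

Let $\mathsf Ty=P_r(b_ry)$, a symmetric operator on $S_r$. For $j=3,4,5$, (10) now reads

$$v_j^k=v_j^{k+1}+h^2\theta\sum_{i=k+2}^N\mathsf Tv_{j-1}^i,\qquad v_j^N=0.$$

Thus $v_5^k=a_k\theta^3\mathsf T^3b_r$, where $a_k\ge0$ is independent of $r$ and positive for $k\le N-6$. Since $\langle\mathsf T^3b_r,b_r^2\rangle=\|\mathsf T^2b_r\|_0^2$,

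$$0<(R_0)_{33}\le1-h^2\theta^3\Big(\sum_{i=2}^Na_i\Big)\|\mathsf T^2b_r\|_0^2,$$

and the sum is positive.

By Lemma III.2, $b_r\to b$ in $L^4$. Hence $b_rP_r(b_r^2)\to b^3$ in $L^{4/3}$, and

$$\langle\mathsf T^2b_r,y\rangle=\langle b_rP_r(b_r^2),P_ry\rangle\to\langle b^3,y\rangle\qquad(y\in L^4).$$

As $b^3\notin L^2$, this forces $\|\mathsf T^2b_r\|_0\to\infty$. The inequality for $(R_0)_{33}$ therefore fails for large $r$. ∎

## VI. Discussion

The two counterexamples have different causes. In (14), the projection makes the third derivative of the discrete cost large, and a change of basis removes the difficulty. In (16), the backward pass repeatedly multiplies the value gradient by the random gain. Using the costate in the Hessian terms stops this loss of integrability.

The constants in the positive results may depend on $T$ and, in Theorem IV.2, on $d$. Quadrature errors are not analyzed. Theorem IV.1 applies to any one-step scheme that meets its assumption, but we have verified that assumption uniformly only for Euler steps, and not for the variational integrator of [1]. The Duffing oscillator with Gaussian stiffness belongs to neither class of Section III.

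## VII. Conclusion

Near a regular solution, the quadratic convergence of gPC-DDP is independent of the chaos order and the Euler step for sufficiently smooth problems with uniform or Beta parameters. For $L^4$ problems, the costate version has this property on the whole class exactly when the chaos projections are uniformly bounded in $L^4$. Hermite and Laguerre chaos violate this condition, and their rate constants can grow exponentially even for analytic data.

## Appendix A. Convergence rate of gPC-DDP

We prove Theorem IV.1. Here $C$ and all implied constants depend only on $M,\kappa,T$. We often use the discrete Gronwall inequality: if $a_{k+1}\le(1+Ch)a_k+hb_k$ with nonnegative terms, then $a_k\le e^{CT}(a_0+|b|_1)$. The same holds backward in time.

For $z,z'$ in one ball of Assumption IV.1 and $\|\mu\|,\|\mu'\|\le C$, the bounds (7) imply

$$\|\mathbf f'(z)\zeta-\mathbf f'(z')\zeta'\|_0\le M\|z-z'\|\|\zeta\|+M\|\zeta-\zeta'\|_0, \tag{17}$$

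$$\|\nabla H(z,\mu)-\nabla H(z',\mu')\|_0\le C(\|z-z'\|+\|\mu-\mu'\|_0), \tag{18}$$

$$\begin{aligned}&|\langle\nabla^2H(z,\mu)\zeta,\zeta\rangle-\langle\nabla^2H(z',\mu')\zeta',\zeta'\rangle|\\&\qquad\le C(\|z-z'\|+\|\mu-\mu'\|_0)\|\zeta\|^2+C(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|_0.\end{aligned} \tag{19}$$

For (19), change $z$ using (7c), then $\mu$ using the first bound in (7b), and then $\zeta$ using the second. The terminal cost obeys the analogous estimates.

**Lemma A.1.** *There is $\delta_1>0$ such that the trajectories of all controls in $\mathcal B=\{|U-\hat U|_\infty\le\delta_1\}$ stay in the balls of Assumption IV.1. For $U,U'\in\mathcal B$,*

$$\|\lambda_k\|\le C,\qquad\|X_k-X_k'\|+\|\lambda_k-\lambda_k'\|_0\le C|U-U'|_1,$$

$$|g_k-g_k'|\le C(|u_k-u_k'|+|U-U'|_1),\qquad\tfrac{3\kappa}4|w|_2^2\le J''(U)[w,w]\le C|w|_2^2.$$

*Proof.* While the trajectories stay in the balls, (7a) and Gronwall's inequality give the state estimate. Taking $U'=\hat U$ and $\delta_1$ small shows inductively that they never leave. The bound on $\|\lambda_k\|$ follows from (5) and (7a). The estimates for $\lambda_k-\lambda_k'$ and $g_k-g_k'$ follow from (5) and (18).

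The linearized states in (6) satisfy $\|y_k\|\le C|w|_2$. This gives the upper bound on $J''$. By (17), $\|y_k-y_k'\|_0\le C|U-U'|_\infty|w|_2$. Then (19) yields

$$|(J''(U)-J''(U'))[w,w]|\le C|U-U'|_\infty|w|_2^2.$$

Decreasing $\delta_1$ gives the lower bound. ∎

**Lemma A.2.** *There is $\varepsilon_1>0$ such that, for $\bar U\in\mathcal B$ with $|\bar g|_\infty\le\varepsilon_1$, the backward pass is well defined and*

$$R_k\succeq\tfrac\kappa2I,\qquad|\Sigma_ky|+\|W_ky\|_\diamond\le C\|y\|,\qquad\|Z_k^\top w\|_\diamond\le C|w|,$$

$$\|v_k-\bar\lambda_k\|_\diamond\le C|\bar g|_1,\qquad|\ell_k|\le C|\bar g|_\infty.$$

*Proof.* Fix a small $\theta\in(0,1]$. We argue backward in $k$. Suppose the steps after $k$ are defined and $\|\mu_j-\bar\lambda_j\|\le\theta$ for $j>k$. This holds for $k=N-1$. For $i\ge k$, define

$$\mathcal Q_i(a,w)=h\sum_{j=i}^{N-1}\langle G^j\zeta_j,\zeta_j\rangle+\langle W_Ny_N,y_N\rangle,\qquad y_i=a,\quad y_{j+1}=A_jy_j+hB_jw_j.$$

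Extend $w$ by zero before time $i$. By (7b), $\mathcal Q_i(0,w)$ differs from $J''(\bar U)[w,w]$ by at most $C\theta|w|_2^2$. We choose $\theta$ so that $\mathcal Q_i(0,w)\ge\frac\kappa2|w|_2^2$.

Minimize successively in $w_{N-1},\dots,w_i$. The minimum of $\mathcal Q_i(0,w)$ over the entries after $w_i$ is $hw_i^\top R_iw_i$. Therefore $R_i\succeq\frac\kappa2I$ and $\langle W_ia,a\rangle=\min_w\mathcal Q_i(a,w)$. By (7), $|\mathcal Q_i(a,0)|\le C\|a\|^2$, and the term bilinear in $a,w$ is at most $C\|a\||w|_2$ in absolute value. Hence $|\langle W_ia,a\rangle|\le C\|a\|^2$. Polarization gives

$$|\langle W_ia,a'\rangle|\le C\|a\|\|a'\|,\qquad\text{so}\qquad|Z_ia|+|\Sigma_ia|\le C\|a\|.$$

Next, rewrite the last equation of (10) as

$$W_i=h(G^i_{XX}+G^i_{Xu}\Sigma_i)+A_i^\top W_{i+1}(A_i+hB_i\Sigma_i).$$

The rightmost factor has norm at most $1+Ch$ for $\|\cdot\|$, and $A_i^\top$ has norm at most $1+Mh$ for $\|\cdot\|_\diamond$. Gronwall's inequality gives $\|W_iy\|_\diamond\le C\|y\|$, and thus $\|Z_i^\top w\|_\diamond\le C|w|$.

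Finally, $e_i=v_i-\bar\lambda_i$ satisfies

$$e_N=0,\qquad e_i=A_i^\top e_{i+1}+hZ_i^\top\ell_i,\qquad\ell_i=-R_i^{-1}(\bar g_i+B_i^\top e_{i+1}).$$

So $\|e_i\|_\diamond\le C|\bar g|_1$ and $|\ell_i|\le C|\bar g|_\infty$ for $i\ge k$. None of these constants depends on $k$.

For the costate version, $\mu_k=\bar\lambda_k$. For the original version, $\|\cdot\|_\diamond=\|\cdot\|$, so $\|\mu_k-\bar\lambda_k\|\le C\varepsilon_1\le\theta$ when $\varepsilon_1$ is small. The induction continues in both cases. ∎

Now take $\bar U$ as in Lemma A.2 and any $U\in\mathcal B$, with its own $X_k,\lambda_k,g_k$. Put $\delta z_k=(\delta X_k,\delta u_k)=z_k-\bar z_k$ and

$$\pi_k=\delta u_k-\ell_k-\Sigma_k\delta X_k,\qquad\sigma_k=|\delta u_k|+|U-\bar U|_1+|\bar g|_1.$$

Thus $\pi_k$ measures how far $U$ is from obeying the feedback law (11).

**Lemma A.3.** *If $\pi=0$, then $|g_k|\le C(\sigma_k^2+|\sigma|_2^2)$. If $g=0$, then $|\pi_k|\le C(\sigma_k^2+|\sigma|_2^2)$.*

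*Proof.* Let $\|y\|_*=\max_{\|y'\|\le1}\langle y,y'\rangle\le\|y\|_0$, and let $O_*$ denote a bound in this dual norm. By (7a), Lemma A.2 and the symmetry of $W_k$,

$$\|A_k^\top y\|_*\le(1+Mh)\|y\|_*,\qquad|B_k^\top y|\le M\|y\|_*,\qquad\|W_ky\|_*\le C\|y\|_0. \tag{20}$$

Lemmas A.1 and A.2 give $\|\delta z_k\|+\|\lambda_{k+1}-\mu_{k+1}\|_0\le C\sigma_k$. Taylor's formula and (7b) give

$$\|\delta X_{k+1}-A_k\delta X_k-hB_k\delta u_k\|_0\le Ch\sigma_k^2.$$

Define $p_k=\lambda_k-v_k-W_k\delta X_k$. By (20),

$$\lambda_{k+1}=v_{k+1}+p_{k+1}+W_{k+1}(A_k\delta X_k+hB_k\delta u_k)+O_*(h\sigma_k^2). \tag{21}$$

Expand $\nabla H(\cdot,\lambda_{k+1})$ using (7c). Then replace $\lambda_{k+1}$ by $\mu_{k+1}$ in the Hessian, using the first bound in (7b). This gives

$$\nabla H(z_k,\lambda_{k+1})=\nabla H(\bar z_k,\lambda_{k+1})+G^k\delta z_k+O_*(\sigma_k^2). \tag{22}$$

Substituting (21) and (22) in (5), we obtain

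$$g_k=H_u(\bar z_k,v_{k+1})+Z_k\delta X_k+R_k\delta u_k+B_k^\top p_{k+1}+O(\sigma_k^2),$$

$$\lambda_k=hL_X(\bar z_k)+A_k^\top(v_{k+1}+p_{k+1})+(hG^k_{XX}+A_k^\top W_{k+1}A_k)\delta X_k+hZ_k^\top\delta u_k+O_*(h\sigma_k^2).$$

By (10), these are

$$g_k=R_k\pi_k+B_k^\top p_{k+1}+O(\sigma_k^2),\qquad p_k=A_k^\top p_{k+1}+hZ_k^\top\pi_k+O_*(h\sigma_k^2). \tag{23}$$

Also $\|p_N\|_*\le C\|\delta X_N\|^2\le C|\sigma|_2^2$. In either case of the lemma, $|\pi_k|\le C(\|p_{k+1}\|_*+\sigma_k^2)$. The second relation in (23) and Gronwall's inequality give $\|p_k\|_*\le C|\sigma|_2^2$. The first relation then gives both claims. ∎

*Proof of Theorem IV.1.* **One step.** Let $|\bar U-\hat U|_\infty\le\delta_1/2$ and $|\bar g|_\infty\le\varepsilon_1$. While the controls (11) stay within $\delta_1$ of $\hat U$,

$$\|X_{k+1}^+-\bar X_{k+1}\|\le(1+Ch)\|X_k^+-\bar X_k\|+Ch|\ell_k|.$$

Hence $|u_k^+-\bar u_k|\le C|\bar g|_\infty$. After decreasing $\varepsilon_1$, induction on $k$ gives $U^+\in\mathcal B$. Lemma A.3 applies to $U=U^+$ with $\pi=0$. For some $C_1$, therefore,

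$$|U^+-\bar U|_\infty\le C_1|\bar g|_\infty,\qquad|g(U^+)|_\infty\le C_1|\bar g|_\infty^2. \tag{24}$$

**Existence.** Take $\varepsilon_0\le\min\{\varepsilon_1,1/(2C_1),\delta_1/(4C_1)\}$ and iterate full steps from $\hat U$. By (24), the gradient is at least halved at each step, and the step lengths sum to at most $2C_1|g(\hat U)|_\infty\le\delta_1/2$. The iterates converge to a stationary point $U^*$ within this distance of $\hat U$. It is unique in $\mathcal B$, where $J$ is strictly convex.

**Rate.** Let $\bar U$ be as in the first step, and put $e_k=|\bar u_k-u_k^*|$. Lemma A.1 gives $|\bar g|_1\le C|e|_1$ and $|\bar g|_\infty\le C|e|_\infty$. Lemma A.3, with $U=U^*$, gives $|\pi_k|\le C(e_k^2+|e|_2^2)$. By (11),

$$u_k^+-u_k^*=\Sigma_k(X_k^+-X_k^*)-\pi_k.$$

Gronwall's inequality yields $\|X_k^+-X_k^*\|\le C|\pi|_1\le C|e|_2^2$. Thus $|u_k^+-u_k^*|\le C(e_k^2+|e|_2^2)$. For some $c\ge\max\{1,2C_1\}$,

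$$|U^+-U^*|_\infty\le c|e|_\infty^2,\qquad|U^+-U^*|_2\le c|e|_\infty|e|_2. \tag{25}$$

**Cost reduction.** The second bound in (25) and the two-sided bound on $J''$ give

$$J(U^+)-J(U^*)\le C_2|e|_\infty^2\,\big(J(\bar U)-J(U^*)\big).$$

Choose $\delta$ so that $3\delta\le\delta_1/2$, $2c\delta\le\frac12$ and $4C_2\delta^2<1$, and so that $|e|_\infty\le2\delta$ implies $|\bar g|_\infty\le\varepsilon_1$. Decrease $\varepsilon_0$ until $2C_1\varepsilon_0\le\delta$. Every admissible start then lies within $2\delta$ of $U^*$, and (25) keeps all iterates there. The cost decreases unless $\bar U=U^*$, and (12) follows by induction. ∎

## Appendix B. Passage to the stochastic problem

We prove Theorem IV.2 and sufficiency in Theorem IV.3(a) together. We verify the hypotheses of Theorem IV.1 for $\hat u_k=u^\circ(t_k)$. Constants may now depend on the problem and on $\Lambda$ in the $L^4$ case, but not on $r$ or $h$. The bounds (7) and (17)–(19) are used on the set $\|z\|\le2+\max_t\|z^\circ(t)\|$. By Lemmas III.1 and III.2, they also hold there without projection.

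**Regularity.** The linearized state in (3) has the form $y(t)=\int_0^tK(t,t')w(t')dt'$, where $K$ is the state transition matrix times $f_u$.

For a smooth problem, differentiable dependence on parameters shows that $x^\circ,\dot x^\circ,\lambda^\circ,\dot\lambda^\circ$ and $K$ are bounded in $C^s$, uniformly in time. For an $L^4$ problem, (9) and Gronwall's inequality bound them pointwise by $C(\chi+|x^0|)$. In both cases, $x^\circ$ and $\lambda^\circ$ are Lipschitz in $t$ for $\|\cdot\|$. The kernel $K$ is bounded for $\|\cdot\|$ and, by dominated convergence, continuous for $\|\cdot\|_0$.

Uniformly bounded operators that converge pointwise do so uniformly on compact sets. Therefore

$$\eta_r\to0,\qquad\eta_r':=\max_{t'\le t}\|(I-P_r)K(t,t')\|_0\to0.$$

Put $\epsilon=\omega_h+\eta_r$.

**States.** The error $e_k=\hat X_k-P_rx^\circ(t_k)$ satisfies $e_0=0$ and

$$e_{k+1}=e_k+P_r\int_{t_k}^{t_{k+1}}\big(f(\hat z_k)-f(z^\circ(t))\big)dt.$$

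While $\|\hat z_k-z^\circ(t_k)\|\le1$, this gives $\|e_{k+1}\|\le(1+Ch)\|e_k\|+Ch\epsilon$. For small $\epsilon$, induction yields $\|\hat X_k-x^\circ(t_k)\|\le C\epsilon\le1$ for all $k\le N$. Hence Assumption IV.1(i) holds with a uniform $M$. Also $\|\hat z_k-z^\circ(t)\|\le C\epsilon$ on $[t_k,t_{k+1}]$.

**Costates and gradient.** By (5) and (7a), $\|\hat\lambda_k\|\le C$. Let $e_k'=\hat\lambda_k-P_r\lambda^\circ(t_k)$. Subtract the integrated costate equation from (5) and use (18). This gives

$$\|e_N'\|_0\le C\epsilon,\qquad\|e_k'\|_0\le(1+Ch)\|e_{k+1}'\|_0+Ch\epsilon.$$

So $\|\hat\lambda_{k+1}-\lambda^\circ(t)\|_0\le C\epsilon$ on $[t_k,t_{k+1}]$. Since $H_u(z^\circ,\lambda^\circ)=0$, (18) also yields

$$|g(\hat U)|_\infty\le C\epsilon. \tag{26}$$

**Coercivity.** Regard a sequence $w$ as a step function. Let $y_k$ and $y(t)$ be its linearized states in (6) and (3). Both have $\|\cdot\|$-norm at most $C|w|_2$. For $t\in[t_k,t_{k+1}]$,

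$$\|y(t)-P_ry(t_k)\|_0\le C(\sqrt h+\eta_r')|w|_2.$$

Subtract the two linearized equations, apply (17), and use Gronwall's inequality for $y_k-P_ry(t_k)$. We get

$$\|y_k-y(t)\|_0\le C(\epsilon+\sqrt h+\eta_r')|w|_2,$$

and the same bound for $y_N-y(T)$. By (19), $J''(\hat U)[w,w]$ differs from the left side of (3) by at most $C(\epsilon+\sqrt h+\eta_r')|w|_2^2$. Assumption IV.1(ii) therefore holds for all large $r$ and small $h$.

By (26), Theorem IV.1 now applies with constants independent of $r$ and $h$. It covers both versions for smooth problems and the costate version for $L^4$ problems. Its bound on $|U^*-\hat U|_\infty$, together with (12) and (26), gives (13).

Finally, if smooth data have $s'$ further derivatives, then $x^\circ(t)$ and $\lambda^\circ(t)$ are uniformly bounded in $C^{s+s'}$. Formula (8), at orders $s$ and $s+s'$, gives $\eta_r=O(r^{-s'})$. ∎
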